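\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsfonts,amssymb,amsmath}
\usepackage{enumitem}

\newcommand{\qed}{\hfill $\square$ \smallbreak}
\newenvironment{proof}{\noindent{\bf Proof:}}{\qed}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cF}{\mathcal{F}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{Deterministic Queue-Free Scheduling of Numbered Threads\\ in Transactional Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider transactional memory with $m$ shared objects, in which an adversary keeps generating transactions that access at most $k$ objects each.
Busch, Chlebus, Kowalski, and Poudel showed that centralized and queue-based schedulers can be stable for generation rates of order $1/\min\{k,\sqrt{m}\}$, while deterministic queue-free schedulers are unstable for every positive rate, because identical threads cannot break symmetry.
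We determine, up to logarithmic factors, how much can be gained by removing this obstacle.
Each thread receives a unique serial number and reads a global clock, and its only feedback is whether its own invocations commit or abort.
Let $\kappa=\min\{k,\lceil m^{1/3}\rceil\}$.
We prove that, for large $\kappa$, an adversary with rate $O(\log \kappa/\kappa^2)$ and burstiness component $\kappa^4$ makes every such deterministic scheduler unstable, while generating just two transactions per round.
For large $m$, so does an adversary with rate $O(1/(\kappa\log m))$ and burstiness component~$4$.
Conversely, for every burstiness component known in advance, there exists a deterministic scheduler that is stable for a rate $\Omega(1/(\kappa^2\log^2 m))$.
Up to logarithmic factors in $m$, the best stable rate is therefore $1/\min\{k^2,m^{2/3}\}$.

\medskip
\noindent
\textbf{Key words:}
Transactional memory, adversarial model, queue-free scheduler, stability, lower bound, selector.
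\end{abstract}

\section{Introduction}

We investigate how much traffic a transactional memory can sustain when each transaction is scheduled by its own deterministic thread.
The setting is the one introduced by Busch, Chlebus, Kowalski, and Poudel~\cite{BCKP}.
A synchronous system has $m$ shared objects, and a transaction needs exclusive access to at most $k$ of them for one round.
Transactions that request a common object at the same round all abort.
An adversary generates transactions forever, subject to a bound $\rho$ on the average number of new requests per object per round and a bound $b$ on bursts.
A scheduler is stable if the backlog of transactions remains bounded.

Busch et al.~\cite{BCKP} compared three ways to organize such a system.
A centralized scheduler sees all pending transactions, and its best stable rate is of order $1/\min\{k,\sqrt m\}$.
In the queue-based model, transactions wait at long-lived processors, which can signal to each other by provoking aborts, and rates of the same order are attainable.
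In the queue-free model, a thread lives only until its single transaction commits, and no positive rate is attainable deterministically.

The last result rests entirely on symmetry: two identical threads that start together abort each other forever.
Symmetry is cheap to break in practice, and contention managers commonly stamp each transaction with a unique number; see~\cite{GHP}.
This leaves open whether the queue-free model is inherently weaker than the other two, or only lacks identifiers.
We show that it is inherently weaker, and we determine the exponent of the loss.

\paragraph{The contributions.}

We study deterministic queue-free schedulers of \emph{numbered threads}.
The thread of the $i$th generated transaction knows $i$, its transaction, the global time, and all parameters of the system and the adversary.
It learns whether each of its invocations commits or aborts, and it learns nothing while pausing.
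Throughout the paper,
\[
\kappa=\min\bigl\{k,\lceil m^{1/3}\rceil\bigr\}\ .
\]

Our main result is that, for sufficiently large $\kappa$ and $b\ge\kappa^4$, every such scheduler is unstable already for a rate $O(\log\kappa/\kappa^2)$.
The adversary generates exactly two transactions at each round, so arrival times and serial numbers are known beforehand and only the sets of accessed objects are adversarial.
The behavior of a thread may depend on its set of objects in an arbitrary way, and the conclusion is a backlog that grows without bound in one fixed system.

A second and simpler bound shows that, for sufficiently large $m$ and $b\ge 4$, every such scheduler is unstable for the rate $30/(\kappa\lg m)$.
In particular, serial numbers do not secure any positive rate independent of $m$, even for $k=1$.

Finally, we show that for every $b$ there exists a scheduler of numbered threads that is stable for a rate $\Omega(1/(\kappa^2\log^2 m))$, with at most $4bm$ pending transactions and latency $O(b\kappa^2\log^2 m)$.
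This scheduler depends on $b$ and is obtained by the probabilistic method.
It shows that the main lower bound is tight within a factor $O(\log\kappa\,\log^2 m)$.
Up to logarithmic factors in~$m$, the best stable rate is $1/k^2$ rather than $1/k$ when $k\le m^{1/3}$, and it is $m^{-2/3}$ rather than $m^{-1/2}$ when transactions have unrestricted size.
Table~\ref{table} places these bounds next to those of~\cite{BCKP}.

\begin{table}[t]
\centering
\small
\renewcommand{\arraystretch}{1.7}
\begin{tabular}{|l|l|l|}
\hline
Scheduler & Lower bound (instability) & Upper bound (stability)\\
\hline\hline
centralized \cite{BCKP} & $\rho>\max\{\frac{2}{k+1},\frac{2}{\lfloor\sqrt{2m}\rfloor}\}$ & $\rho\le\max\{\frac1{4k},\frac1{4\lceil\sqrt m\rceil}\}$\\
\hline
queue-based \cite{BCKP} & & $\rho<\max\{\frac1{6k},\frac1{6\lceil\sqrt m\rceil}\}$\\
\hline
queue-free, anonymous \cite{BCKP} & $\rho>0$, $b\ge 2$ & \\
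\hline
queue-free, numbered & $\rho\ge \frac{c_1\lg\kappa}{\kappa^2}$, $b\ge\kappa^4$ \ (Section~\ref{sec:quadratic}) & $\rho\le\frac{c_2}{\kappa^2\lg^2m}$, known $b$ \ (Section~\ref{sec:scheduler})\\
 & $\rho\ge\frac{30}{\kappa\lg m}$, $b\ge4$ \ (Section~\ref{sec:log}) & \\
\hline
\end{tabular}
\caption{\label{table}
Generation rates for deterministic schedulers.
Here $\kappa=\min\{k,\lceil m^{1/3}\rceil\}$, and $c_1,c_2$ are positive absolute constants.
The bound of Section~\ref{sec:quadratic} assumes that $\kappa$ is sufficiently large, and the bound of Section~\ref{sec:log} assumes that $m$ is.}
\end{table}

\paragraph{Related work.}

The closest work is that of Busch et al.~\cite{BCKP}.
We take from it the model, a family of pairwise intersecting sets, the analysis by milestone intervals, and the division of transactions into light and heavy ones.
Adhikari et al.~\cite{ABK24,ABK25} carried the model over to blockchain sharding, where shards exchange messages, and obtained stable rates of order $1/\min\{k,\sqrt s\}$ for $s$ shards with a single leader.
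Apart from the symmetry argument, the instability bounds in these papers are bounds on capacity, which apply to centralized schedulers too.
We know of no earlier proof of instability at rates $o(1/\min\{k,\sqrt m\})$ for threads with identifiers.

Adversarial queuing originates with Borodin et al.~\cite{BKRSW}.
A system with one object is a multiple-access channel, on which our schedulers would be called acknowledgment-based.
Bender et al.~\cite{BFHKL} analyzed randomized backoff on queue-free adversarial channels.
Anantharamu and Chlebus~\cite{AC} gave deterministic algorithms for anonymous stations that listen to the channel and are activated one at a time.
Chlebus et al.~\cite{CKR} showed that oblivious acknowledgment-based algorithms for $n$ stations with queues are unstable for a rate $O(1/\log n)$.
Section~\ref{sec:log} gives a bound of a similar kind, proved by the sphere-packing argument of coding theory.

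Koml\'os and Greenberg~\cite{KG} showed how to resolve a conflict among $s$ out of $N$ stations non-adaptively in $O(s+s\log(N/s))$ rounds; see Clementi et al.~\cite{CMS} for a lower bound.
Our scheduler uses this result, together with a version for conflict graphs of the selectors of De~Bonis et al.~\cite{DGV}.
De~Marco et al.~\cite{DKS} proved a latency bound $\Omega(s^2/\log s)$ for non-adaptive stations that have no global clock and do not know their number~$s$.
That bound is nearly quadratic in the number of contenders.
Ours is nearly quadratic in the number of objects that one contender needs, and it holds with a global clock and known bounds on contention.

The obstruction we construct resembles a stopping set of an erasure code, as defined by Di et al.~\cite{DPTRU}.
We first build it fractionally and then round it by repeated halving with the Lov\'asz Local Lemma.
This rounding technique is known; see Alon~\cite{Alon}, and Srinivasan~\cite{Srinivasan} for related results on sparse integer programs.

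\section{Technical Preliminaries}
\label{sec:preliminaries}

We write $[a,b]$ for the set of integers from $a$ to $b$, and $\lg$ for the binary logarithm.
The system has $m\ge2$ objects and operates in rounds $1,2,\ldots$.
Each transaction has a \emph{type}, which is the nonempty set of objects it accesses.
The size of the type is called its \emph{weight} and is at most $k$, where $1\le k\le m$.
A transaction invoked at a round \emph{commits} if its type is disjoint from the types of all other transactions invoked at that round, and otherwise it \emph{aborts}.
It is \emph{pending} from the round of its generation until it commits.

\paragraph{Scheduling transactions.}

Transactions receive \emph{serial numbers} $1,2,\ldots$ in the order of generation, with the adversary ordering those generated at the same round.
Every transaction has its own thread, and we identify the two.
At each round, a pending thread either invokes its transaction or pauses.
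The decision is a deterministic function of its transaction, serial number, and generation round, the current round, and its earlier feedback.
The feedback from an invocation is the single bit that tells a commit from an abort, and a pause gives no feedback.
A \emph{scheduler of numbered threads} is such a decision function.
It may depend on $m$, $k$, and the parameters of the adversary.

A thread that is still pending has seen nothing but aborts.
Define its \emph{schedule} to be the set of rounds at which it would invoke if all its invocations aborted.
In every execution, a thread invokes at exactly the rounds of its schedule until it commits.
In the lower bounds we use one fixed transaction of each type, so a schedule is determined by the serial number, the generation round, and the type.

\paragraph{Adversaries.}

We use the queue-free adversary of~\cite{BCKP}.
Let $0<\rho\le1$ and let $b$ be a positive integer.
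An adversary \emph{of type $(\rho,b)$} may generate transactions in any way such that, for each object and each interval of $t$ rounds, at most $\rho t+b$ transactions generated in the interval access the object.
We call $\rho$ the \emph{rate} and $b$ the \emph{burstiness component}.

Both lower bounds use the set family of~\cite[Lemma~1]{BCKP}.
Identify $h(h+1)/2$ objects with the edges of a complete graph on $h+1$ vertices, and for each vertex take the set of its incident edges.
We call these $h+1$ sets \emph{bases}, and the whole arrangement a \emph{cluster of order~$h$}.
Each base has $h$ objects, any two bases of a cluster intersect, and each object lies in two bases.

\paragraph{Performance metrics.}

A scheduler is \emph{stable} against an adversary if each execution that the adversary can produce has a finite bound on the number of simultaneously pending transactions.
Its \emph{latency} is the supremum of the times from generation to commit.
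The \emph{threshold} $\rho^*(m,k)$ is the supremum of the rates $\rho$ such that, for every $b$, some scheduler of numbered threads is stable against the adversary of type $(\rho,b)$.

\paragraph{Entropy and rounding.}

Entropy $H$ and relative entropy $D$ are taken with natural logarithms.
We use the chain rule and subadditivity of entropy, the bound $D(\nu\|\mu)\le\sum_z(\nu(z)-\mu(z))^2/\mu(z)$, and Pinsker's inequality, by which the total variation distance between $\nu$ and $\mu$ is at most $\sqrt{D(\nu\|\mu)/2}$; see~\cite{CT}.
Two distributions at total variation distance $\delta$ have a coupling in which they agree with probability $1-\delta$.
We also use Hoeffding's inequality and the following form of the Local Lemma; see~\cite{AS}.
Suppose finitely many events are determined by independent variables, each event has probability at most $q$, and each shares variables with at most $a$ events, itself included.
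If $eqa\le1$, then with positive probability none of the events occurs.

\begin{proposition}
\label{prop:rounding}
Let $\ell$ and $d$ be positive integers with $\ell\ge512\ln(44d\ell)$.
Let a finite set $V$ be partitioned into classes of size $2^J$.
Let $\cF$ be a finite family of subsets of $V$, with repetitions allowed, such that each set has at most $\ell2^J$ elements and each element is in at most $d$ sets.
Then there is a set $X$ with one element from each class such that $\bigl||F\cap X|-2^{-J}|F|\bigr|\le\ell/2$ for all $F\in\cF$.
\end{proposition}

\begin{proof}
Let $\delta_j=\frac{\ell}{8}(\frac45)^j$, so that $\sum_{j\ge1}\delta_j=\ell/2$.
We construct sets $V=V_J\supseteq\cdots\supseteq V_0=X$, where $V_j$ has $2^j$ elements in each class, such that for all $F\in\cF$
\begin{equation}
\label{eqn:halving}
\bigl|\,2^{-(j-1)}|F\cap V_{j-1}|-2^{-j}|F\cap V_j|\,\bigr|\le\delta_j\ .
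\end{equation}
Summing these inequalities proves the proposition.

Suppose $V_j$ has been constructed, where $j\ge1$.
The earlier inequalities give $|F\cap V_j|\le2\ell2^j$.
Split $V_j$ into pairs within the classes, and form $V_{j-1}$ by keeping a random element of each pair, independently.
By Hoeffding's inequality and the bound $(32/25)^j\ge j/2$, a given $F$ violates~\eqref{eqn:halving} with probability at most
\[
2\exp\Bigl(-\frac{2^j\delta_j^2}{4\ell}\Bigr)
=2\exp\Bigl(-\frac{\ell}{256}\Bigl(\frac{32}{25}\Bigr)^j\Bigr)
\le 2e^{-\ell j/512}\le2(44d\ell)^{-j}\ .
\]
This event depends on at most $2\ell2^j$ pairs, and each pair meets at most $2d$ sets.
The Local Lemma applies, because $e\cdot2(44d\ell)^{-j}\cdot4d\ell2^j=8ed\ell\,(22d\ell)^{-j}\le1$.
\end{proof}

\section{A Nearly Quadratic Lower Bound}
\label{sec:quadratic}

The idea of the construction is as follows.
We spread two new threads per round over $p$ clusters of order~$h$, which costs a rate of about $1/(ph)$.
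A thread can commit only when it is the sole invoker in its cluster, and an average thread gets about $p$ such opportunities.
Each type includes $h$ further objects from a common pool, and the adversary spends them on making sole invokers from different clusters collide.
This is affordable as long as $p$ is somewhat smaller than~$h$.

The difficulty is that schedules depend on types.
Changing one object of a thread, to create a collision, may change all its invocations, the earlier ones included.
We therefore keep a probability distribution on the possible types of each thread, and refine these distributions by a martingale process that does not follow the order of rounds.
Actual types are chosen only at the end.
Randomness serves only to prove that a bad execution exists.

\paragraph{The timetable.}

Fix a scheduler of numbered threads.
For an integer $h\ge2$, let
\[
\ell=\lceil1024\ln h\rceil,\quad L=2\ell,\quad p=\Bigl\lfloor\frac{h}{1080L}\Bigr\rfloor,\quad
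\beta=h^4,\quad W=ph\beta,\quad M=2ph^2 .
\]
We assume that $h$ is large enough for $p\ge1$, and that $k\ge2h$ and $m\ge h^3$.
Take $p$ disjoint clusters of order $h$ and a \emph{pool} of $M$ further objects.
Together they have at most $3ph^2\le h^3$ objects.
Let $\Omega$ be the set of $h$-tuples of pool objects.

Two threads are generated at every round.
In the order of serial numbers, they are assigned the $p(h+1)$ bases cyclically.
Let $B_x$ be the base of thread $x$.
The type of $x$ will be either $B_x$ or $B_x\cup\{\tau_1,\ldots,\tau_h\}$ for some $\tau\in\Omega$.
We call a pair $(x,\tau)$ a \emph{candidate}, and write $S(x,\tau)$ for the schedule of $x$ when it has the latter type.

Partition time into \emph{windows} of $W$ rounds.
Until the proof of Theorem~\ref{thm:quadratic}, we work with one \emph{segment} of $T$ consecutive rounds made of whole windows, and with the $2T$ threads generated in it.
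We refer to the rounds of the segment as $1,\ldots,T$.
A \emph{check} is a pair $(c,r)$ of a cluster $c$ and a round $r\in[1,T]$, so there are $pT$ checks.

\paragraph{The refinement process.}

The state of the process consists of the following.
\begin{itemize}[nosep]
\item
Each thread $x$ has a distribution $\mu_x$ on $\Omega$, initially uniform, and a set $I_x\subseteq[1,h]$ of \emph{fixed} coordinates, initially empty.
A fixed coordinate is constant on the support of $\mu_x$.
\item
Each thread $x$ has a \emph{horizon} $t_x\in[0,T+1]$, initially $T+1$.
It is \emph{discarded} if $t_x=0$ and \emph{kept} otherwise.
We will ensure that $x$ does not commit before round $t_x$.
\item
Some candidates are \emph{void}, initially none.
\item
Each check is \emph{open} or \emph{closed}, and all are initially open.
\item
Each round $r$ has a \emph{list} of threads, initially empty.
\end{itemize}

\medskip
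The \emph{mass} of a candidate $u=(x,\tau)$ is $\mu(u)=\mu_x(\tau)$.
This candidate is a \emph{member} of the check $(c,r)$ if it is not void, $B_x$ belongs to cluster $c$, $r\in S(x,\tau)$, and $t_x\ge r$.
The \emph{mass of a check} is the total mass of its members.
For a set $\cK$ of checks, $\deg_\cK(u)$ is the number of checks in $\cK$ of which $u$ is a member.
Threads $x$ and $y$ are \emph{linked} if some pool object occurs in every tuple in the supports of both $\mu_x$ and~$\mu_y$.

The \emph{load} of a window on a pool object $o$ is the sum, over the threads $x$ generated in the window, of the probability under $\mu_x$ that the tuple contains~$o$.
Initially each load is at most $2W\cdot h/M=\beta$.
The \emph{wear} of a thread $x$ is
\[
\omega_x=|I_x|+\bigl((h-|I_x|)\ln M-H(\mu_x)\bigr)\ .
\]
Both summands are nonnegative and initially zero.

The process repeatedly performs the first applicable one of the three steps below, breaking ties by a fixed rule, and follows each step by a cleanup.
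It stops when no step applies.

\begin{description}
\item[\textsc{Link}]
applies if two threads $x$ and $y$ are adjacent on some list and are not linked.
Choose coordinates $i\notin I_x$ and $j\notin I_y$ whose marginals under $\mu_x$ and $\mu_y$ are each within total variation distance $1/4$ of uniform; they exist by Lemma~\ref{lem:process}.
Sample values for the two coordinates from a coupling of these marginals that agrees with probability at least $1/2$.
Condition each of $\mu_x$ and $\mu_y$ on its sampled value, and add $i$ to $I_x$ and $j$ to $I_y$.

\item[\textsc{Flip}]
applies if some open check $(c,r)$ has mass less than $L$.
For each thread $x$, let $E_x$ be the set of tuples $\tau$ such that $(x,\tau)$ is a member of this check, and let $\theta_x=\mu_x(E_x)$.
Let $G_x=E_x$ if $\theta_x>1/2$, and $G_x=\Omega\setminus E_x$ otherwise.
Put
\[
\mu_x^-=\mu_x(\,\cdot\mid G_x)\qquad\text{and}\qquad\mu_x^+=2\mu_x-\mu_x^-\ .
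\]
Both are probability distributions, since $\mu_x(G_x)\ge1/2$.
Toss one fair coin, common to all threads.
On heads, replace each $\mu_x$ by $\mu_x^+$.
On tails, replace each $\mu_x$ by $\mu_x^-$, close the check, and append the threads with $\theta_x>1/2$ to the list of round~$r$.

\item[\textsc{Void}]
applies if some set $\cK$ of open checks violates the inequality
\begin{equation}
\label{eqn:hall}
\sum_u\mu(u)\min\{h,\deg_\cK(u)\}\ \ge\ L\,|\cK|\ .
\end{equation}
Make void all candidates $u$ with $\deg_\cK(u)\ge h$.
\end{description}

A \emph{cleanup} first sets $t_x=0$ for each thread $x$ that satisfies one of these conditions:
\begin{enumerate}[nosep,label=(D\arabic*),leftmargin=4em]
\item $\omega_x>h/9$;
\item the void candidates of $x$ have total mass greater than $1/2$;
\item the window of $x$ has load greater than $2\beta$ on some pool object.
\end{enumerate}
It then applies two rules for as long as possible.
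If a thread $x$ is on the list of a round $r>t_x$, then $x$ is removed from this list.
If the list of a round $r$ consists of a single thread $x$ and $t_x>r$, then $t_x$ is lowered to~$r$.

Horizons never increase, and the supports of the distributions and the member sets of the checks never grow.
In particular, linked threads stay linked.
Every step preserves each $\mu_x$ in conditional expectation.
A discarded thread is on no list and has no member in any check, so its distribution, its wear, and its void candidates never change again.

\begin{lemma}
\label{lem:process}
The process is well defined and stops with probability~$1$.
In expectation, it performs at most $2pT$ \textsc{Flip} steps and at most $8LpT$ \textsc{Link} steps.
\end{lemma}

\begin{proof}
After a cleanup, a thread $x$ on a list is kept, so $\omega_x\le h/9$.
Hence at least $8h/9$ of its coordinates are not fixed.
For $\tau$ distributed as $\mu_x$, subadditivity of entropy gives
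\[
\sum_{i\notin I_x}\bigl(\ln M-H(\tau_i)\bigr)\le(h-|I_x|)\ln M-H(\mu_x)\le h/9\ .
\]
So some $i\notin I_x$ has $\ln M-H(\tau_i)\le1/8$.
This difference is the relative entropy of $\tau_i$ with respect to the uniform distribution.
By Pinsker's inequality the total variation distance is at most $1/4$, as \textsc{Link} requires.

Each \textsc{Flip} closes one of the $pT$ checks with probability $1/2$, which gives the bound $2pT$.
Closing a check appends fewer than $2L$ threads to a list, because $\sum_x\theta_x<L$.
No thread is appended twice to the same list, since it has one cluster and a check is closed only once.
Altogether there are at most $2LpT$ insertions into lists and at most as many removals, and each of them creates at most one new adjacent pair.
Each \textsc{Link} permanently links one of these at most $4LpT$ pairs with probability at least $1/2$, which gives the bound $8LpT$.

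When \textsc{Void} is performed, every open check has mass at least $L$, so $\sum_u\mu(u)\deg_\cK(u)\ge L|\cK|$.
A violation of~\eqref{eqn:hall} then requires a candidate with $\deg_\cK(u)>h$.
Thus each such step makes a new candidate void, and there are finitely many candidates.
\end{proof}

\begin{lemma}
\label{lem:survivors}
With positive probability, at least $T/2$ threads have horizon $T+1$ when the process stops.
\end{lemma}

\begin{proof}
A condition that caused a thread to be discarded still holds at the end.
For (D3) this is because all threads of the window are then discarded.
We bound the expected number of threads that satisfy each condition at the end.
All quantities we track are bounded and the process stops almost surely, so we may add up conditional expectations of their changes over the steps.

\emph{Condition} (D1).
Fixing a coordinate $i$ lowers $H(\mu_x)$ by $H(\tau_i)\le\ln M$ in expectation.
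So a \textsc{Link} raises the expected wear of each of its two threads by at most~$1$.
For a \textsc{Flip}, let $\eta_x=1-\mu_x(G_x)\le\min\{\theta_x,1/2\}$.
Since $\mu_x^+-\mu_x=\mu_x-\mu_x^-$, the expected loss of entropy of $\mu_x$ is
\[
\tfrac12D(\mu_x^+\|\mu_x)+\tfrac12D(\mu_x^-\|\mu_x)
\le\sum_{\tau:\,\mu_x(\tau)>0}\frac{(\mu_x^-(\tau)-\mu_x(\tau))^2}{\mu_x(\tau)}
=\frac{\eta_x}{1-\eta_x}\le2\theta_x\ .
\]
So a \textsc{Flip} raises the expected total wear by at most $2L$.
By Lemma~\ref{lem:process}, the expected total wear at the end is at most $2\cdot8LpT+2L\cdot2pT=20LpT$.
The expected number of threads that satisfy (D1) is at most $180LpT/h\le T/6$.

\emph{Condition} (D2).
Let $\Xi$ be the sum, over the open checks, of the minimum of $L$ and the mass of the check.
Then $0\le\Xi\le LpT$.
By concavity, updating the distributions does not increase $\Xi$ in expectation.
Closing a check or lowering a horizon does not increase it either.
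Consider a \textsc{Void} step that makes void candidates of total mass~$v$.
Before this step, the checks in $\cK$ contribute $L|\cK|$ to~$\Xi$.
After it, they contribute at most
\[
\sum_{u:\,\deg_\cK(u)<h}\mu(u)\deg_\cK(u)<L|\cK|-hv\ ,
\]
where degrees are taken before the step.
So $\Xi$ drops by at least $hv$, and the expected sum of the values $v$ over all \textsc{Void} steps is at most $LpT/h\le T/1080$.
The other steps preserve the total mass of void candidates in expectation.
The expected number of threads that satisfy (D2) is therefore at most $T/540$.

\emph{Condition} (D3).
Each load is a martingale.
A \textsc{Flip} moves $\mu_x$ by $\eta_x$ in total variation distance.
It therefore changes each load by at most $L$, and the absolute changes of all loads sum to at most $h\sum_x2\eta_x\le2hL$.
The squares of the changes sum to at most $2hL^2$.
For a \textsc{Link}, the corresponding three bounds are $2$, $4h$, and $8h$.
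Martingale increments are orthogonal, so the expected sum of squared differences between the final and initial loads is at most
\[
2pT\cdot2hL^2+8LpT\cdot8h\le8L^2phT\ ,
\]
where we used $L\ge16$.
A load above $2\beta$ has changed by more than $\beta$, and a window has $2W$ threads.
The expected number of threads that satisfy (D3) is at most
\[
2W\cdot\frac{8L^2phT}{\beta^2}=\frac{16(Lp)^2h^2}{h^4}\,T\le\frac{16}{1080^2}\,T\ .
\]

The three bounds add up to less than $T/2$, so with positive probability at most $T/2$ threads are discarded.
Next, a thread acquires a horizon $r\in[1,T]$ only when it is alone on the list of round~$r$, and it stays on this list for as long as its horizon equals~$r$.
Hence at any time at most one thread has horizon~$r$.
This leaves at least $2T-T/2-T=T/2$ threads with horizon $T+1$.
\end{proof}

\paragraph{Choosing the types.}

Fix a final state with the property in Lemma~\ref{lem:survivors}.
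From now on, masses, members, horizons, and lists refer to this state, unless we say otherwise.
Since no step applies, threads adjacent on a list are linked, and \eqref{eqn:hall} holds for every set of open checks.

\begin{lemma}
\label{lem:choice}
For each kept thread $x$, one can choose a candidate $(x,\tau_x)$ that has positive mass and is not void, so that
\begin{enumerate}[nosep,label={\rm(\alph*)}]
\item
every open check has at least two chosen candidates as members, and
\item
every pool object occurs in the chosen tuples of at most $14\beta$ threads of any window.
\end{enumerate}
\end{lemma}

\begin{proof}
A kept thread $x$ does not satisfy (D2), so conditioning $\mu_x$ on the candidate not being void multiplies the remaining probabilities by a factor between $1$ and~$2$.
Approximate these conditional distributions by dyadic ones.
For a sufficiently large $J$, we get distributions $\nu_x$ whose values are multiples of $2^{-J}$, which vanish on void candidates, and which satisfy $\mu_x(\tau)/2\le\nu_x(\tau)\le4\mu_x(\tau)$ on all other candidates.
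Make $2^J\nu_x(\tau)$ copies of each candidate $(x,\tau)$ and call them \emph{atoms}.
The atoms of one kept thread form a class of size~$2^J$.
An atom is a member of the same checks as its candidate.

Consider the following flow network.
The source has an arc of capacity $\ell2^J$ to each open check, each open check has an arc of capacity $1$ to each of its member atoms, and each atom has an arc of capacity $h$ to the sink.
Let $a$ be the number of open checks.
A cut that has exactly the checks in $\cK$ on the source side has capacity at least
\[
\ell2^J(a-|\cK|)+\sum_{\text{atoms }z}\min\{h,\deg_\cK(z)\}
\ \ge\ \ell2^J(a-|\cK|)+2^{J-1}L|\cK|=\ell2^Ja\ ,
\]
by~\eqref{eqn:hall}.
An integral maximum flow therefore gives each open check a \emph{witness set} of $\ell2^J$ member atoms, with each atom in at most $h$ witness sets.

For a window and a pool object, consider the atoms of threads of this window whose tuples contain the object.
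If there are any, then the window has a kept thread, so its load is at most $2\beta$ and there are at most $8\beta2^J$ such atoms.
Split them into at most $8\beta/\ell+1$ \emph{parts} of size at most~$\ell2^J$.
Over all windows and pool objects, each atom lies in at most $h$ parts.

Apply Proposition~\ref{prop:rounding} to the witness sets and the parts, with $d=2h$.
Its assumption holds, because $88\ell\le h$ gives $512\ln(88h\ell)\le1024\ln h\le\ell$.
We obtain one atom for each kept thread.
Each witness set contains at least $\ell/2\ge2$ of them, which proves~(a).
Each part contains at most $3\ell/2$ of them, and $(8\beta/\ell+1)\cdot3\ell/2\le14\beta$, which proves~(b).
\end{proof}

Give each kept thread the type of its chosen candidate, and give each discarded thread $x$ the type~$B_x$.

\begin{lemma}[\rm Horizon invariant]
\label{lem:horizon}
With these types, no thread $x$ of the segment commits at a round $r<t_x$, whatever the types of the threads generated outside the segment are.
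\end{lemma}

\begin{proof}
We use induction on $r\in[1,T]$.
By the inductive assumption, a thread $y$ with $t_y\ge r$ has not committed before round $r$, so it invokes at $r$ whenever $r\in S(y,\tau_y)$.
Suppose a thread $x$ with $t_x>r$ invokes at $r$, and let $c$ be the cluster of $B_x$.
Then $(x,\tau_x)$ is a member of the check $(c,r)$.

Suppose this check is open.
By Lemma~\ref{lem:choice}(a), it has a chosen member $(y,\tau_y)$ with $y\ne x$.
Thread $y$ invokes at $r$ and $B_y$ intersects $B_x$, so $x$ aborts.

Suppose the check is closed, and consider the \textsc{Flip} that closed it.
The candidate $(x,\tau_x)$ was a member before that step and had positive mass after it, so $\tau_x\in E_x\cap G_x$.
Hence $G_x=E_x$, and $x$ was appended to the list of round~$r$.
Since $t_x>r$, thread $x$ is still on this list, and by the cleanup rule it is not alone there.
Let $y$ be adjacent to $x$ on the list, so that $t_y\ge r$.
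When $y$ was appended, $\mu_y$ was conditioned on a set of tuples whose schedules contain $r$, so $r\in S(y,\tau_y)$.
Thus $y$ invokes at~$r$.
The threads $x$ and $y$ are linked, so their types intersect and $x$ aborts.

In both cases, invocations by other threads cannot prevent the abort.
\end{proof}

\begin{theorem}
\label{thm:quadratic}
There are absolute constants $c_1$ and $\kappa_0$ with the following property.
If $\kappa=\min\{k,\lceil m^{1/3}\rceil\}\ge\kappa_0$, $\rho\ge c_1\lg\kappa/\kappa^2$, and $b\ge\kappa^4$, then no deterministic scheduler of numbered threads is stable against the adversary of type $(\rho,b)$.
This holds even if exactly two transactions are generated at every round.
\end{theorem}

\begin{proof}
Let $h=\lfloor\kappa/3\rfloor$.
Then $2h\le k$ and $h^3\le m$, and $p\ge1$ if $\kappa_0$ is large enough.
Partition time into consecutive segments of lengths $W,2W,3W,\ldots$, and assign types in each segment as above.
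By Lemmas~\ref{lem:survivors} and~\ref{lem:horizon}, at least $iW/2$ transactions are pending at the end of the $i$th segment.
So the number of pending transactions in this execution is unbounded.

It remains to verify the constraints on the adversary.
Consider an interval of $t$ rounds.
Bases are assigned cyclically, so each is used at most $2t/(ph)+1$ times in the interval, and each cluster object is used at most $4t/(ph)+2$ times.
The interval meets at most $t/W+2$ windows.
By Lemma~\ref{lem:choice}(b), each pool object is used at most
\[
14\beta\Bigl(\frac tW+2\Bigr)=\frac{14}{ph}\,t+28h^4
\]
times.
Finally, $28h^4\le\kappa^4$, and $14/(ph)=O(\lg\kappa/\kappa^2)$ because $p=\Omega(h/\log h)$.
\end{proof}

In this construction a serial number is determined by the generation round and one bit.
The theorem therefore also covers threads that are identified by a timestamp and one of two fixed names.
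Moreover, if each base is given its own processor, then the execution obeys the queue-based adversarial model of~\cite{BCKP} with the same $\rho$ and~$b$.
The gap between the queue-free and queue-based models is thus not caused by the difference between their adversaries.

\section{A Lower Bound for Many Objects}
\label{sec:log}

For fixed $k$, the bound of Theorem~\ref{thm:quadratic} stops improving once $m\ge k^3$.
We show next that the threshold nevertheless tends to zero as $m$ grows.
The adversary uses harmless transactions to control which serial numbers the conflicting transactions receive.

\begin{theorem}
\label{thm:log}
There is an absolute constant $m_0$ such that, if $m\ge m_0$, $\rho\ge30/(\kappa\lg m)$, and $b\ge4$, then no deterministic scheduler of numbered threads is stable against the adversary of type $(\rho,b)$.
\end{theorem}

\begin{proof}
Let $n=\lfloor\sqrt m\rfloor$ and $g=\lceil4/\rho\rceil$.
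Take one cluster of order $\kappa$ and $n(\kappa+1)$ \emph{spare} objects.
For large $m$ there are enough objects, and $\lg(n/4)\ge\frac13\lg m$.
It follows that
\begin{equation}
\label{eqn:gap}
g\le\frac5\rho\le\frac{\kappa\lg m}{6}<\frac{\kappa+1}{2}\,\lg\frac n4\ .
\end{equation}
At each of the rounds $1,g+1,2g+1,\ldots$, the adversary generates a \emph{batch} of $n(\kappa+1)$ threads.
A batch is divided into $\kappa+1$ groups of $n$ consecutive threads, one group for each base.
At most two threads of a group will have its base as their type.
Every other thread accesses only the spare object given by its position in the batch.
A batch then uses each object at most four times, so the adversary is of type $(\rho,4)$.

Consider a segment of $gi$ rounds that starts with a batch.
It has $q=i(\kappa+1)$ groups.
A \emph{selection} is a set with one thread from each group.
Its \emph{signature} records, for each round of the segment, the parity of the number of selected threads whose schedules would contain this round if they had their bases as types.
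There are $n^q$ selections, so at least $n^q2^{-gi}$ of them share a signature.
By~\eqref{eqn:gap}, this number exceeds $2^qn^{q/2}$.
At most $2^qn^{q/2}$ selections differ from a given one in at most $q/2$ groups.
So some two selections have the same signature and differ in more than $q/2$ groups.

Let $X$ be their symmetric difference.
It has more than $q$ threads, at most two from each group.
Give exactly these threads their bases as types.
Any two of these types intersect, and each round of the segment is in the schedules of an even number of threads of~$X$.
By induction on rounds, no thread of $X$ commits during the segment.
Using consecutive segments with $i=1,2,\ldots$, we obtain an execution with an unbounded number of pending transactions.
\end{proof}

\section{A Distributed Scheduler}
\label{sec:scheduler}

We now show that the exponents in Theorem~\ref{thm:quadratic} cannot be improved.
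Fix $b$ and let $N=2bm$.
The \emph{label} of a thread is its serial number modulo~$N$.
A type, and a thread of this type, is \emph{light} if its weight is at most $\kappa$, and \emph{heavy} otherwise.
Almost all light threads will be executed in parallel, and the remaining threads will treat the whole memory as one channel.

For a graph, a set $X$ of its vertices, and $y\in X$, we say that a set $F$ \emph{isolates $y$ in $X$} if $y\in F$ and no neighbor of $y$ belongs to $F\cap X$.

\begin{lemma}
\label{lem:isolation}
Let $\Delta\ge1$, let $X$ induce a subgraph with all degrees less than $\Delta$, and let $Y\subseteq X$.
Let $F$ contain each vertex independently with probability $\theta=1/(4\Delta)$.
Then $F$ isolates no vertex of $Y$ in $X$ with probability at most $e^{-\theta|Y|/2}$.
\end{lemma}

\begin{proof}
We search for an isolated vertex by exposing, one vertex of $X$ at a time, whether it belongs to~$F$.
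A vertex of $Y$ is \emph{eligible} if it is unexposed and none of its neighbors has been found to be in~$F$.
The search fails when no vertex is eligible.
We prove by induction on $a$ that, from any position with $a$ eligible vertices, it fails with probability at most $e^{-\theta a/2}$.
This is clear for $a=0$.

For $a>0$, expose an eligible vertex~$y$.
If $y\notin F$, then $a-1$ eligible vertices remain.
If $y\in F$, expose its unexposed neighbors in $X$ until one of them, say $z$, turns out to be in~$F$.
Such a neighbor exists with probability at most $\theta\Delta=1/4$, and otherwise $y$ is isolated.
If $z$ is found, then only $y$, $z$, and their neighbors can cease to be eligible, and these are at most $2\Delta$ vertices.
The probability of failure is thus at most
\[
(1-\theta)e^{-\theta(a-1)/2}+\frac\theta4\,e^{-\theta(a-2\Delta)/2}
=e^{-\theta a/2}\Bigl((1-\theta)e^{\theta/2}+\frac\theta4\,e^{1/4}\Bigr)\le e^{-\theta a/2}\ ,
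\]
because $(1-\theta)e^{\theta/2}\le1-\theta/2$ and $e^{1/4}<2$.
\end{proof}

Let $U$ be the set of pairs made of a label and a light type, so that $N\le|U|\le Nm^\kappa$.
The \emph{conflict graph} on $U$ joins two distinct pairs when their types intersect.
A set $X\subseteq U$ is \emph{sparse} if each object occurs in the types of at most $2b$ of its pairs.
A sparse set induces a subgraph with all degrees less than $\Delta=2b\kappa$.
Let
\[
R=\bigl\lceil16\Delta\ln(2em^{\kappa+1})\bigr\rceil=O(b\kappa^2\log m)\ .
\]

\begin{lemma}
\label{lem:selector}
For each real $s$ with $b\le s\le N/2$, there are sets $F_1,\ldots,F_R\subseteq U$ such that, in every sparse set $X$ with $|X|\le2s$, all but at most $s$ vertices are isolated by some $F_i$.
\end{lemma}

\begin{proof}
Choose the sets $F_i$ independently, each as in Lemma~\ref{lem:isolation}.
Consider a sparse set $X$ with $|X|\le2s$ and a subset $Y\subseteq X$ with $|Y|>s$.
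The probability that no $F_i$ isolates a vertex of $Y$ in $X$ is less than
\[
e^{-Rs/(8\Delta)}\le(2em^{\kappa+1})^{-2s}\ .
\]
The number of such pairs $(X,Y)$ is at most $(e|U|/(2s))^{2s}\,2^{2s}\le(2em^{\kappa+1})^{2s}$.
The union bound completes the proof.
\end{proof}

For $j\in[1,\lceil\lg m\rceil]$, fix sets $F^j_1,\ldots,F^j_R$ given by Lemma~\ref{lem:selector} for $s=N/2^j$.

We also use the following theorem of Koml\'os and Greenberg~\cite{KG}.
For $2\le s\le N$, there is a sequence of $O(s+s\log(N/s))$ subsets of a set of $N$ labels with this property: if at most $s$ stations with distinct labels share a channel, and each transmits at the rounds whose subsets contain its label until it is the only transmitter, then they all succeed.
Fix such a sequence for $s=\min\{N,4b\kappa^2\}$ and call it the \emph{channel sequence}.
Its length is $O(b\kappa^2\log m)$.

There is an absolute constant $c_3\ge1$ such that, for $\gamma=\lceil c_3\kappa^2\lg^2m\rceil$, all these sequences together have at most $b\gamma$ terms.
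Partition time into \emph{milestone intervals} of $b\gamma$ rounds.
A thread is active only during the interval that follows the one in which it was generated.
The algorithm, called \textsc{Numbered-Scheduler}, is specified in Figure~\ref{fig:scheduler}.

\begin{figure}[t]
\hrule
\medskip
\noindent
\texttt{Algorithm} \textsc{Numbered-Scheduler}
\medskip
\hrule
\medskip

\noindent
pause until the next milestone interval begins

\smallskip
\noindent
\texttt{Phase 1} : \emph{halving the number of light threads repeatedly}

\noindent\hspace*{2em}\texttt{for} $j\gets1$ \texttt{to} $\lceil\lg m\rceil$ \texttt{do}

\noindent\hspace*{4em}\texttt{for} $i\gets1$ \texttt{to} $R$, one round each, \texttt{do}

\noindent\hspace*{6em}\texttt{if} $A$ is light \texttt{and} $(\lambda,A)\in F^j_i$ \texttt{then} invoke \texttt{else} pause

\smallskip
\noindent
\texttt{Phase 2} : \emph{using the memory as a single channel}

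\noindent\hspace*{2em}\texttt{for} each set in the channel sequence, one round each, \texttt{do}

\noindent\hspace*{4em}\texttt{if} $\lambda$ belongs to the set \texttt{then} invoke \texttt{else} pause

\medskip
\hrule
\caption{\label{fig:scheduler}
The code of a thread with label $\lambda$ and type $A$.
The thread terminates as soon as its transaction commits.}
\end{figure}

\begin{lemma}[\rm Milestone invariant]
\label{lem:milestone}
Against an adversary of type $(\rho,b)$ with $\rho\le1/\gamma$, at most $2bm$ transactions are generated in a milestone interval, and they all commit during the next interval.
\end{lemma}

\begin{proof}
The transactions generated in one interval use each object at most $\rho b\gamma+b\le2b$ times.
Their total weight, and hence their number, is at most $2bm=N$.
Their serial numbers are consecutive, so their labels are distinct.
They are the only threads that invoke during the next interval.

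The light ones among them correspond to a sparse subset of $U$, and subsets of sparse sets are sparse.
Suppose that the set $X$ of light threads pending before iteration $j$ of Phase~1 has at most $N/2^{j-1}$ elements, as it does for $j=1$.
A thread isolated in $X$ by $F_i^j$ commits at the corresponding round, unless it has committed earlier.
By Lemma~\ref{lem:selector}, at most $N/2^j$ light threads are pending after the iteration.
So at most $N/m=2b$ of them are pending after Phase~1.

Heavy threads exist only if $k>\kappa$, in which case $\kappa^3\ge m$.
By the bound on total weight, there are at most $2bm/\kappa\le2b\kappa^2$ of them.
Thus at most $\min\{N,4b\kappa^2\}$ threads enter Phase~2.
Compare this phase with a run of the channel sequence by stations with the same labels.
By induction on rounds, the pending threads form a subset of the stations that have not yet succeeded, since a thread commits whenever it is the only invoker.
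All the stations succeed, so all the threads commit.
\end{proof}

\begin{theorem}
\label{thm:scheduler}
There is an absolute constant $c_2>0$ with the following property.
If algorithm \textsc{Numbered-Scheduler}, constructed for given $m$, $k$, and $b$, is executed against an adversary of type $(\rho,b)$ with $\rho\le c_2/(\kappa^2\lg^2m)$, then at most $4bm$ transactions are pending at any round and the latency is $O(b\kappa^2\log^2m)$.
\end{theorem}

\begin{proof}
Let $c_2=1/(2c_3)$, so that $\rho\le1/\gamma$.
By Lemma~\ref{lem:milestone}, a pending transaction was generated in the current milestone interval or the preceding one.
Each of the two intervals contributes at most $2bm$ transactions, and together they last $2b\gamma$ rounds.
\end{proof}

We conclude by combining the three theorems.

\begin{corollary}
There are absolute constants $c,C>0$ such that, for all $m\ge2$ and $1\le k\le m$, the threshold of deterministic schedulers of numbered threads satisfies
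\[
\frac{c}{\kappa^2\lg^2m}\ \le\ \rho^*(m,k)\ \le\ C\min\Bigl\{\frac{\lg(2\kappa)}{\kappa^2},\ \frac1{\kappa\lg m}\Bigr\}\ ,
\qquad\text{where }\kappa=\min\bigl\{k,\lceil m^{1/3}\rceil\bigr\}.
\]
\end{corollary}

\begin{proof}
The left inequality follows from Theorem~\ref{thm:scheduler}, and the right one from Theorems~\ref{thm:quadratic} and~\ref{thm:log}.
Since $\rho^*(m,k)\le1$, enlarging $C$ covers $\kappa<\kappa_0$ for the first term of the minimum and $m<m_0$ for the second.
\end{proof}

\end{document}
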